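# Slow consensus makes distributed multiplicative weights converge in subnetwork zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed multiplicative-weights (MW) algorithm of Huang, Lei, Hong, Shanbhag and Chen for subnetwork zero-sum matrix games. Centralized MW is repelled from fully mixed equilibria, and in general matrix games only the time averages of the distributed algorithm were known to converge. We prove that its actual iterates converge, without optimism or added regularization, when teammates have different costs and average their strategies slowly. In almost every game, two teammates with arbitrarily small private action costs suffice. Convergence is then global, needs no game-dependent tuning, and has rate $O(t^{-1/2+\epsilon})$. When the private costs span all directions, the iterates converge in every game, to an equilibrium that we identify. We also give sharp thresholds on the speed of averaging and, for constant step-sizes, an $O(T^{-1/4})$ bound on the mean duality gap of the iterates that is uniform over games.

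## I. INTRODUCTION

In a subnetwork zero-sum game, two teams compete, and each agent knows only its own share of its team's cost. Distributed computation of a Nash equilibrium (NE) in this model was studied in [2], [3]. Huang et al. [1] asked for a distributed learning rule that both has no regret and converges to a NE. They showed that distributed mirror descent does so for strictly convex-concave costs. Stochastic costs were treated in [4].

Finite games played in mixed strategies are bilinear, so that result does not cover them. For such games, [1] proposed a distributed MW algorithm and proved convergence of its time averages. Convergence of the iterates [1, Theorem 4] was obtained when the equilibrium set contains a ball. The cost is a polynomial that is constant on the equilibrium set, so this hypothesis holds only for constant games.

The centralized theory suggests that nothing more is true. MW moves away from fully mixed equilibria [5], and its continuous-time limit, the replicator dynamics, is recurrent [6]. The usual remedies change the update, through optimism [7], [8], a mutation term [9], or playing running averages [10].

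Three earlier ideas are closest to ours. Wang and Chizat [12] showed that low-rank curvature generically gives *local* convergence in min-max games. Schreiber and Killingback [13] showed that dispersal between heterogeneous patches promotes coexistence in rock-paper-scissors populations. Zhu et al. [14] found that consensus error acts as an implicit regularizer in decentralized minimization.

We show that the algorithm of [1] needs no change to its update. Averaging multiplicative updates arithmetically turns disagreement between teammates into damping, and slower averaging strengthens the damping. Our contributions are as follows.

- We prove that the network average runs MW on a game with an explicit perturbation, uniformly up to the boundary of the simplex. If the perturbation is sufficiently monotone, the iterates converge in every game (Theorem 1). With a constant step-size, their mean duality gap decays at a game-independent rate (Theorem 2).
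- Our main result is that two teammates suffice for global convergence in every game outside an algebraic hypersurface (Theorem 3). The damping then has rank one. The key step is a residue argument showing that no nonstationary replicator orbit can escape it.
- We show that the conditions on the speed of averaging are sharp (Theorem 4). In particular, convergence can fail under the standing assumptions of [1].

Section II gives the model, and Section III derives the perturbed game. Section IV treats all games, and Section V treats two teammates. Section VI gives counterexamples, and Section VII concludes.

**Notations.** Products ($\odot$), quotients, squares and exponentials of vectors are entrywise. For a probability vector $y$, let $\Pi_y g=g-\langle y,g\rangle\mathbf 1$ and $\mathrm{Var}_y(g)=\langle y,(\Pi_yg)^2\rangle$. Let $\mathrm{MW}(y,g)$ be the probability vector proportional to $y\odot e^{-g}$. On pairs $x=(x_1,x_2)$, $\Pi$ and $\mathrm{MW}$ act blockwise, while $\mathrm{Var}$ and the Kullback–Leibler divergence $D(\xi,x)=\sum_k\xi^{(k)}\log(\xi^{(k)}/x^{(k)})$ are summed over both blocks. We set $\|x\|^2=\|x_1\|_1^2+\|x_2\|_1^2$, so that $D(\xi,x)\ge\|\xi-x\|^2/2$. The Euclidean norm is $|\cdot|$. We write $g\equiv g'$ if $g-g'$ is constant on each block, and $[g]$ for the equivalent vector with minimum zero on each block. A matrix acts on a family of vectors by $(Nd)_i=\sum_jN_{ij}d_j$. The symbols $C$ and $\kappa$ denote positive constants that may change from line to line.

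## II. PROBLEM FORMULATION AND ALGORITHM

### A. Problem Formulation

For $l=1,2$, subnetwork $\Sigma_l$ has $n_l$ agents and $M_l$ actions. Its mixed strategies form the simplex $\mathcal X_l$, and $\mathcal X=\mathcal X_1\times\mathcal X_2$. Agent $i$ of $\Sigma_l$ has cost $x_l^\top A_{l,i}x_{3-l}$. The team averages $A_l=\frac1{n_l}\sum_iA_{l,i}$ satisfy $A_1=-A_2^\top=:A$, and the entries of $A$ lie in $[-1,1]$. We call $\Delta_{l,i}=A_{l,i}-A_l$ the *deviations*.

The map $Fx=(A_1x_2,A_2x_1)$ is skew-symmetric. The duality gap is $\mathrm{Gap}(x)=\max_{x'\in\mathcal X}\langle Fx,x-x'\rangle$. It vanishes exactly on the NE set $\mathcal X^*=\mathcal X_1^*\times\mathcal X_2^*$.

**Definition 1.** The game has *private costs* $c_{l,i}\in\mathbb R^{M_l}$ if $\Delta_{l,i}=c_{l,i}\mathbf 1^\top$ for all $l,i$. The agent's cost is then $x_l^\top A_lx_{3-l}+\langle c_{l,i},x_l\rangle$, and $\sum_ic_{l,i}=0$.

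Teammates communicate through a weight matrix $W_l$. They observe their opponents through a matrix $P_l\in\mathbb R^{n_l\times n_{3-l}}$.

**Assumption 1.** Each $W_l$ is doubly stochastic, has positive diagonal, and has a strongly connected digraph. Each $P_l$ is row stochastic with equal column sums.

Let $J_l=\mathbf 1\mathbf 1^\top/n_l$. Assumption 1 gives $\rho:=\max_l\|W_l-J_l\|_2<1$.

### B. Distributed Multiplicative Weights

For $a,\gamma_0\in(0,1]$ and $0\le q\le p<1$, set
$$\alpha_t=a(t+1)^{-p},\qquad\gamma_t=\gamma_0(t+1)^{-q},\qquad\mu_t=\alpha_t/\gamma_t .$$
Here $\alpha_t$ is the step-size and $\gamma_t$ is the speed of averaging. Let $\gamma_\infty=\lim\gamma_t$. The following is Algorithm 2 of [1] with the weights $W_l(t)=(1-\gamma_t)I+\gamma_tW_l$. Decaying weights of this kind are familiar from distributed estimation [15].

**Algorithm 1.** Every agent starts from the uniform strategy and iterates
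$$v_{l,i}(t)=\sum_j[W_l(t)]_{ij}x_{l,j}(t),\qquad u_{3-l,i}(t)=\sum_j[P_l]_{ij}x_{3-l,j}(t),$$
$$x_{l,i}(t+1)=\mathrm{MW}\big(v_{l,i}(t),\ \alpha_tA_{l,i}u_{3-l,i}(t)\big).$$

The regret of agent $i$ of $\Sigma_1$, as defined in [1], satisfies
$$R_1^{(i)}(T)=\max_{x_1\in\mathcal X_1}\sum_{t=1}^T(x_{1,i}(t)-x_1)^\top Au_{2,i}(t)\le\sum_{t=1}^T\mathrm{Gap}\big(x_{1,i}(t),u_{2,i}(t)\big),\tag{1}$$
and similarly in $\Sigma_2$. Thus convergence of all agents to a NE implies no regret in the sense of [1].

For diminishing step-sizes we use the following range.

**Assumption 2.** $p\ge\frac12$ and $3p-2q>1$.

Then $q<p$, $\mu_t\downarrow0$ and $\sum_t\alpha_t\mu_t^2<\infty$. The decisive condition will be
$$2p-q\le1,\qquad\text{that is,}\qquad\sum_t\alpha_t^2/\gamma_t=\infty.\tag{2}$$
It implies $\alpha_t\mu_t\ge\kappa/(t+1)$. We often omit the index $t$.

## III. DRIFT ANALYSIS

This section describes the motion of the averages $\bar x_l(t)=\frac1{n_l}\sum_ix_{l,i}(t)$. The lemmas are proved in the Appendix.

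### A. Preliminary Analysis

We begin with a form of Chung's lemma.

**Lemma 1.** Let $s_t\in(0,1]$ with $ts_t\to\infty$, and let $f_t>0$ with $f_t/f_{t+1}\le1+C/(t+1)$. Suppose that $u_t\ge0$, $u_0\le Cf_0$ and $u_{t+1}\le(1-s_t)u_t+Cs_tf_t$. Then $u_t\le C'f_t$, where $C'$ depends only on $C$ and $(s_t)$.

Let $N_l=\sum_{k\ge0}(W_l^k-J_l)$. Its rows and columns sum to zero, and $(I-W_l)N_l=I-J_l$. Put $d_{l,i}(x)=\Pi_{x_l}\Delta_{l,i}x_{3-l}$. For $\gamma\in[0,1]$, define the *network drift* $b^\gamma=(b_1^\gamma,b_2^\gamma)$ by
$$b_l^\gamma(x)=-\frac1{n_l}\sum_i\Big(d_{l,i}\odot(N_ld_l)_i-\frac\gamma2d_{l,i}^2+\Delta_{l,i}\big(x_{3-l}\odot(P_lN_{3-l}d_{3-l})_i\big)\Big).\tag{3}$$
It is polynomial in $x$, affine in $\gamma$, and independent of $A$.

**Lemma 2.** Let Assumption 1 hold, and put $\varepsilon_t=\mu_t^2+\mu_t/((t+1)\gamma_t)$. For all $t\ge0$,
$$x_{l,i}(t)=\bar x_l(t)\odot\big(\mathbf 1-\mu_t(N_ld_l(\bar x(t)))_i+O(\varepsilon_t)\big),\tag{4}$$
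$$\bar x(t+1)=\mathrm{MW}(\bar x(t),\alpha_tG_t),\qquad G_t=F\bar x(t)+\mu_tb^{\gamma_t}(\bar x(t))+O(\varepsilon_t).\tag{5}$$
The constants do not depend on $t$, $a$ or $A$.

We always have $\varepsilon_t=O(\mu_t)$. For fixed $a$, we also have $\varepsilon_t\le(1+1/a)\mu_t^2$.

### B. Dissipation Bounds

The next lemma compares the damping from the drift with the outward push of a discrete step.

**Lemma 3.** Let $b=b^\gamma$, $0<\alpha\le\mu$ and $0\le e=O(\mu)$. Let $x\in\mathcal X$ have positive entries, and let $x^+=\mathrm{MW}(x,\alpha G)$ with $G=Fx+\mu b(x)+O(e)$. Let $\xi\in\mathcal X$, and let $h\ge0$ satisfy $h=O(1)$ and $h\equiv F\xi+\mu b(\xi)+O(e)$. Put $\delta=\|x-\xi\|$. For sufficiently small $\mu$, uniformly in $A$, $x$ and $\xi$,
$$\begin{aligned}D(\xi,x^+)-D(\xi,x)\le{}&\alpha\langle h,\xi\rangle-\tfrac\alpha2\langle h,x\rangle-\alpha\mu\langle b(x)-b(\xi),x-\xi\rangle\\&+\tfrac{\alpha^2}2(1+C\mu)\delta^2+C\alpha e(\delta+e).\end{aligned}\tag{6}$$

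Private costs always produce a monotone drift.

**Lemma 4.** Let Assumption 1 hold, and let the game have private costs. Put
$$K_l=\tfrac12\big(N_l+N_l^\top-\gamma(I-J_l)\big),\qquad S_l=\frac1{n_l}\sum_{i,j}[K_l]_{ij}c_{l,i}c_{l,j}^\top .$$
Then $b_l^\gamma\equiv\nabla\Phi_l^\gamma$, where $\Phi_l^\gamma(x_l)=x_l^\top S_lx_l-\langle\operatorname{diag}S_l,x_l\rangle$. For all $x,x'\in\mathcal X$,
$$\langle b^\gamma(x)-b^\gamma(x'),x-x'\rangle\ge\frac{1-\rho}{1+\rho}\sum_l\frac1{n_l}\sum_i\langle c_{l,i},x_l-x_l'\rangle^2.\tag{7}$$

**Remark 1.** If $W_l=J_l$, then $-\Phi_l^\gamma$ is a positive multiple of $\sum_i\mathrm{Var}_{x_l}(c_{l,i})$. The effect depends on the multiplicative form of the update. In unconstrained Euclidean gradient play, private costs cancel exactly from the network average, which follows centralized gradient play at every speed of averaging.

## IV. CONVERGENCE ANALYSIS

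We say that $b$ has *modulus* $m$ if $\langle b(x)-b(x'),x-x'\rangle\ge m\|x-x'\|^2$ on $\mathcal X$. In Sections IV-A and V, constants may depend on everything except $t$.

### A. Diminishing Step-Size

**Theorem 1.** Let Assumptions 1–2 and (2) hold. Suppose that $b=b^{\gamma_\infty}$ has modulus $m>\gamma_\infty/2$. Then, for every $A$,
$$\lim_{t\to\infty}x_{l,i}(t)=x_l^\circ\qquad\text{for all }l,i,$$
where $x^\circ$ is the unique NE satisfying $\langle b(x^\circ),x-x^\circ\rangle\ge0$ for all $x\in\mathcal X^*$.

*Proof.* The point $x^\circ$ exists and is unique because $b$ is continuous and strongly monotone and $\mathcal X^*$ is compact and convex [16]. Let $\beta=b(x^\circ)$.

*Step 1: a reference path.* The set $\mathcal X_l^*$ consists of the minimizers of the polyhedral function $\chi_l(x_l)=\max_{x_{3-l}}x_l^\top A_lx_{3-l}$. The point $x_l^\circ$ minimizes $\langle\beta_l,\cdot\rangle$ on this set. By Hoffman's bound, $\chi_l-\min\chi_l\ge\kappa\,\mathrm{dist}(\cdot,\mathcal X_l^*)$. Hence, for some $\mu_*>0$ and both $l$, the point $x_l^\circ$ minimizes $\chi_l+\mu_*\langle\beta_l,\cdot\rangle$ on $\mathcal X_l$. This is the exact regularization property of [17].

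By the minimax theorem, there is a best reply $x'_{3-l}$ to $x_l^\circ$ such that $x_l^\circ$ minimizes $\langle A_lx'_{3-l}+\mu_*\beta_l,\cdot\rangle$. So $h^\circ=[Fx^\circ]$ and $h'=[Fx'+\mu_*\beta]$ satisfy
$$\langle h^\circ,x^\circ\rangle=\langle h^\circ,x'\rangle=\langle h',x^\circ\rangle=0.$$
For large $t$, put $\theta_t=\mu_t/\mu_*<\frac12$ and
$$\xi_t=(1-\theta_t)x^\circ+\theta_tx',\qquad h_t=(1-\theta_t)h^\circ+\theta_th'.$$
Then $h_t\ge0$, $h_t\equiv F\xi_t+\mu b(\xi_t)+O(\mu^2)$ and $\langle h_t,\xi_t\rangle=O(\mu^2)$.

*Step 2: descent.* By (5), Lemma 3 applies with $e=\mu^2+\mu(\gamma_t-\gamma_\infty)$. Since $\alpha=\gamma_t\mu$, the third and fourth terms of (6) sum to at most
$$-\alpha\mu\big(m-\tfrac{\gamma_t}2(1+C\mu)\big)\delta^2\le-2\kappa\alpha\mu\delta^2$$
for large $t$. The last term is at most $\kappa\alpha\mu\delta^2+C\alpha e^2/\mu$. Therefore
$$D(\xi_t,\bar x(t+1))-D(\xi_t,\bar x(t))\le-\kappa\alpha\mu\|\bar x(t)-x^\circ\|^2+\tau_t,\tag{8}$$
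where $\tau_t=C(\alpha\mu^2+\alpha e^2/\mu)$. If $q=0$, then $\tau_t=O(\alpha\mu^2)$. If $q>0$, then $\tau_t=O(\alpha\mu^2+\alpha^2\gamma_t)$. In both cases $\sum_t\tau_t<\infty$.

*Step 3: convergence.* Let $\vartheta_t=\theta_t/(1-\theta_t)$ and
$$V_t=D(x^\circ,\bar x(t))+\vartheta_tD(x',\bar x(t))\ge0.$$
The left side of (8) is linear in $\xi_t$. Dividing by $1-\theta_t$ gives
$$V_{t+1}\le V_t-(\vartheta_t-\vartheta_{t+1})D(x',\bar x(t+1))-\kappa\alpha\mu\|\bar x(t)-x^\circ\|^2+2\tau_t.$$
So $V_t$ converges, and both subtracted terms are summable. We have $\vartheta_t/\vartheta_{t+1}\ge\mu_t/\mu_{t+1}\ge1+\kappa/(t+1)$ and $\alpha\mu\ge\kappa/(t+1)$. It follows that
$$\sum_t\frac{\vartheta_tD(x',\bar x(t))+\|\bar x(t)-x^\circ\|^2}{t+1}<\infty .$$
The numerator thus tends to zero along a subsequence. Since $D(x^\circ,\cdot)$ is continuous at $x^\circ$, so does $V_t$. Hence $V_t\to0$ and $\bar x(t)\to x^\circ$. Now (4) gives the claim. ∎

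Theorem 1 needs neither uniqueness nor nondegeneracy of the equilibrium. Its hypothesis is open in the deviations, and we now verify it in two cases.

**Corollary 1.** Let Assumptions 1–2 and (2) hold. Suppose the game has private costs, and that for each $l$ the vectors $\mathbf 1,c_{l,1},\dots,c_{l,n_l}$ span $\mathbb R^{M_l}$. Suppose also that $q>0$, or that $\gamma_0$ is below a positive threshold independent of $A$. Then, for every $A$, each $x_{l,i}(t)$ converges to the minimizer of $\Phi_l^{\gamma_\infty}$ on $\mathcal X_l^*$.

*Proof.* By (7), $b^\gamma$ has a positive modulus independent of $\gamma$. Apply Theorem 1. ∎

**Corollary 2.** Let Assumptions 1–2 and (2) hold, with $q>0$, $n_1=n_2=n\ge2$, $W_1=W_2$ and $P_l=I$. Let $\Delta_{1,i}=-\Delta_{2,i}^\top=s(Z_i-\frac1n\sum_jZ_j)$, where the $Z_i$ are independent standard Gaussian matrices. With probability at least $1-C/(n(1-\rho)^2)$, the iterates converge to a NE for every $A$ and every $s\ne0$. Here $C$ depends only on $M=\max_lM_l$.

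*Proof.* Write $N=N_1=N_2$. Its rows and columns sum to zero, so we may replace $\Delta_{1,i}$ by $sZ_i$ in $b^0$. Only the diagonal of $N$ contributes to the expectation. For a standard Gaussian matrix $Z$,
$$\mathbb E(\Pi_{x_1}Zx_2)^2\equiv-2|x_2|^2x_1,\qquad\mathbb E\,Z(x_2\odot\Pi_{x_2}Z^\top x_1)=(1-|x_2|^2)x_1 .$$
Hence $\mathbb E\,b_l^0\equiv s^2\nu(1+|x_{3-l}|^2)x_l$, where $\nu=\operatorname{tr}N/n\ge\frac14$ by (14) in the Appendix. On a vector $w$ with zero block sums, the Jacobian form of this map is $s^2\nu$ times
$$(1+|x_2|^2)|w_1|^2+(1+|x_1|^2)|w_2|^2+4\langle x_1,w_1\rangle\langle x_2,w_2\rangle .$$
We have $2\langle x_l,w_l\rangle^2\le2(|x_l|^2-\frac1M)|w_l|^2\le(1-\frac1M)(1+|x_l|^2)|w_l|^2$. So the displayed expression is at least $|w|^2/M$.

Each coefficient of $b^0/s^2$ is a Gaussian quadratic form with variance at most $C\|N\|_F^2/n^2\le C/(n(1-\rho)^2)$. By Chebyshev's inequality, $b^0$ has positive modulus with the stated probability. Apply Theorem 1. ∎

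### B. Constant Step-Size

**Theorem 2.** Let Assumption 1 hold and $p=q=0$, so that $\alpha_t=a$. Suppose that $b=b^{\gamma_0}$ has modulus $m>\gamma_0/2$. There is a constant $C$, independent of $A$, $a$ and $T$, such that for all $i,j$,
$$\frac1T\sum_{t=0}^{T-1}\mathrm{Gap}\big(x_{1,i}(t),x_{2,j}(t)\big)\le C\Big(a+\frac1{a\sqrt T}\Big).$$
The choice $a=T^{-1/4}$ gives the bound $O(T^{-1/4})$.

*Proof.* Since $\mathrm{Gap}\le2$, we may assume that $a$ is small. Let $\xi$ solve the variational inequality for $F+\mu b$ on $\mathcal X$, and put $h=[F\xi+\mu b(\xi)]$. Then $\langle h,\xi\rangle=0$ and $\mathrm{Gap}(\xi)=O(a)$. Apply Lemma 3 with $e=\varepsilon_t=O(a^2+a/(t+1))$. The estimates in Step 2 above give
$$D(\xi,\bar x(t+1))-D(\xi,\bar x(t))\le-\kappa a^2\|\bar x(t)-\xi\|^2+C\varepsilon_t^2 .$$
Summing, and using $D(\xi,\bar x(0))\le\log(M_1M_2)$, yields
$$\frac1T\sum_{t<T}\|\bar x(t)-\xi\|^2\le C\Big(a^2+\frac1{a^2T}\Big).$$
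By (4), the gap at time $t$ is at most $C(a+\|\bar x(t)-\xi\|)$. The Cauchy–Schwarz inequality completes the proof. ∎

**Remark 2.** The constant step-size bound of [1] concerns averaged strategies, whereas Theorem 2 concerns the strategies actually played. For optimistic MW with a fixed step-size at most $\frac12$, the worst case of the same quantity is $\Omega(1/\log T)$, even over $2\times2$ games [11].

## V. SUBNETWORKS WITH TWO DISTINCT AGENTS

Corollary 1 needs at least as many agents as actions. We now show that one private cost vector is enough in almost every game. The smallest case is $n_1=2$, $n_2=1$, with private costs $c$ and $-c$. The bound (7) then controls only the scalar $\langle c,x_1\rangle$, so we must show that this scalar detects every oscillation.

### A. Observability of the Replicator Dynamics

Games with a unique NE form an open dense set, and in such a game every unused action is strictly inferior at the NE [18]. This set is semialgebraic, so its complement is null.

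Suppose the NE $x^*$ is unique. Let $\mathcal F$ be the set of profiles with the same support as $x^*$, and let $\mathcal T=\mathcal T_1\times\mathcal T_2$ be its tangent space. The linear function
$$\sigma(x)=\langle Fx^*,x\rangle=\langle[Fx^*],x\rangle$$
is comparable to the mass of $x$ outside the support of $x^*$.

The form $\langle F\cdot,\cdot\rangle$ is nondegenerate on $\mathcal T$. Indeed, if $\zeta$ is in its kernel, then $x^*+s\zeta$ is a NE for small $s$. In particular, the two supports have the same size.

Let $\varphi_s$ be the flow of the replicator field $\Psi(x)=-x\odot\Pi_xFx$. It preserves $\mathcal F$, and by nondegeneracy $x^*$ is its only rest point in $\mathcal F$. Along the flow, $\frac d{ds}D(x^*,x)=-\sigma(x)$, so $D(x^*,\cdot)$ is conserved on $\mathcal F$. Define
$$\omega(x)=\langle c,x_1-x_1^*\rangle^2+\sigma(x)^2 .$$

**Lemma 5.** Let $c\in\mathbb R^{M_1}$ have pairwise distinct entries. There is a nonzero polynomial $\mathcal P_c$ in the entries of $A$ with the following property. If $\mathcal P_c(A)\neq0$, then the NE is unique, and for every $D_0<\infty$ there is $\lambda>0$ such that
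$$\int_0^1\omega(\varphi_sx)\,ds\ge\lambda\|x-x^*\|^2\qquad\text{whenever }D(x^*,x)\le D_0.\tag{9}$$

*Proof.* We use two facts from [19]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Every semialgebraic set is a finite disjoint union of analytic submanifolds (cells), each the image of an open cube under a semialgebraic analytic diffeomorphism.

Let $\Lambda$ be the derivative of $\Psi$ at $x^*$. For a game with a unique NE, consider three properties.

(a) If $w\in\mathcal T$ and $\langle c,(e^{s\Lambda}w)_1\rangle=0$ for all $s$, then $w=0$.

(b) Every integer relation among the positive coordinates of $x^*$ is a multiple of $\sum_kx_1^{*(k)}-\sum_kx_2^{*(k)}=0$.

(c) The set $\mathcal N=\{x\in\mathcal F:\langle c,(\varphi_sx)_1-x_1^*\rangle=0\text{ for all }s\}$ equals $\{x^*\}$.

*Step 1: (a) and (b) hold for almost every $A$.* Fix supports of size $r$. The case $r=1$ is trivial, so let $r\ge2$. For $w\in\mathcal T$,
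$$(x_1^*+w_1)^\top A(x_2^*+w_2)=v+B(w_1,w_2),$$
where $v$ is the value and $B$ is a bilinear form on $\mathcal T_1\times\mathcal T_2$. Thus the $r\times r$ submatrix of $A$ is a smooth function of $(x^*,v,B)$. These parameters also have dimension $r^2$, so null sets of parameters give null sets of matrices.

Property (b) fails only when $x^*$ lies in a countable union of hyperplanes of $\mathcal F$.

For (a), fix $x^*$ and use orthonormal coordinates for the inner products $\sum_kw^{(k)}w'^{(k)}/x_l^{*(k)}$ on $\mathcal T_l$. The linearized flow is $\dot w_1=-Bw_2$, $\dot w_2=B^\top w_1$. The functional $\langle c,\cdot\rangle$ is represented by a vector $\hat c$, which is nonzero because the entries of $c$ are distinct. Up to sign, the derivatives of the output at $s=0$ are
$$\hat c^\top(BB^\top)^jw_1\quad\text{and}\quad\hat c^\top(BB^\top)^jBw_2,\qquad j\ge0.$$
So (a) holds if
$$\det B\cdot\det\big(\hat c,\,BB^\top\hat c,\dots,(BB^\top)^{r-2}\hat c\big)\ne0 .$$
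This polynomial in $B$ is nonzero. To see this, rotate so that $\hat c$ has no zero entry, and take $B$ diagonal with distinct positive entries. Fubini's theorem completes the step.

*Step 2: (a) implies (9) near $x^*$.* For $x=x^*+w\in\mathcal X$, the integral in (9) equals
$$\int_0^1\omega(x^*+e^{s\Lambda}w)\,ds+O(\|w\|^3).$$
Suppose this quadratic form vanishes at some $w$ in the tangent cone of $\mathcal X$ at $x^*$. Taking $s=0$ gives $\sigma(x^*+w)=0$, so $w\in\mathcal T$. Analyticity and (a) then give $w=0$. The form is therefore at least $\kappa\|w\|^2$ on this closed cone. In particular, $x^*$ is isolated in $\mathcal N$.

*Step 3: (a) and (b) imply (c).* The set $\mathcal N$ is invariant and closed in $\mathcal F$. By analyticity, it is the common zero set in $\mathcal F$ of $\langle c,x_1-x_1^*\rangle$ and its iterated derivatives along $\Psi$. These derivatives are polynomials in $(A,x)$. By Hilbert's basis theorem finitely many suffice, uniformly in $A$. So $\mathcal N$ is semialgebraic.

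Suppose that $\mathcal N'=\mathcal N\setminus\{x^*\}$ is nonempty. It is closed in $\mathcal F$ by Step 2. The function $H=D(x^*,\cdot)$ has compact sublevel sets in $\mathcal F$, so it attains its minimum on $\mathcal N'$. The orbit of a minimizer is nonstationary and consists of minimizers. Hence some cell $Y$ of $\mathcal N'$ contains infinitely many critical points of $H|_Y$.

Although $H$ is transcendental, its differential is rational:
$$dH=-\sum_kx^{*(k)}\frac{dx^{(k)}}{x^{(k)}},$$
where the sum runs over both supports. So the critical set of $H|_Y$ is semialgebraic. Being infinite, it contains a nonconstant semialgebraic analytic arc, and $dH$ vanishes along this arc.

The support coordinates $x^{(k)}$ of the arc are nonzero algebraic functions of its parameter. They therefore extend to meromorphic functions on a common compact connected Riemann surface, on which the differential $dH$ vanishes identically. Taking its residue at any point $z$ gives
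$$\sum_kx^{*(k)}\operatorname{ord}_z(x^{(k)})=0 .$$
The orders are integers, so by (b) they are equal within each block. The ratio of two coordinates in one block thus has no poles, and it is constant. Each block sums to one, so the arc is constant. This contradiction proves (c).

*Step 4: conclusion.* Suppose that (a) and (c) hold. If $D(x^*,x)\le D_0$ and the integral in (9) vanishes, then $x\in\mathcal F$, and by analyticity $x\in\mathcal N$. So $x=x^*$. Step 2 and compactness of the sublevel set now give (9).

The matrices with a unique NE that satisfy (a) and (c) form a semialgebraic set, since each property can be tested with finitely many derivatives. Its complement is null by Steps 1 and 3. A null semialgebraic set lies in the zero set of a nonzero polynomial, which we take as $\mathcal P_c$. ∎

**Remark 3.** Property (a) is the analogue of the local condition in [12]. Step 3 makes it global. The irrationality condition (b) does not appear in the statement of the lemma, which therefore also covers rational matrices with $\mathcal P_c(A)\neq0$.

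### B. Convergence Results

**Theorem 3.** Let Assumptions 1–2 and (2) hold with $p>\frac12$. Suppose the game has private costs, and that the private cost $c$ of some agent of $\Sigma_1$ has pairwise distinct entries. If $\mathcal P_c(A)\ne0$, then for all $a,\gamma_0\in(0,1]$, every $x_{l,i}(t)$ converges to $x_l^*$. If moreover $2p-q<1$, then
$$\|x_{l,i}(t)-x_l^*\|_1=O(t^{-(p-q)}).$$

*Proof.* The hypotheses force $q>0$, so $\gamma_t\to0$. Throughout, $t$ is large. Write $w_t=\|\bar x(t)-x^*\|$ and $\sigma_t=\sigma(\bar x(t))$, and put $m_0=\frac{1-\rho}{n_1(1+\rho)}$.

*Step 1: a reference path.* By nondegeneracy, there is a unique $\zeta_t\in\mathcal T$ such that $F\zeta_t+b^{\gamma_t}(x^*)$ is orthogonal to $\mathcal T$. It is affine in $\gamma_t$. Put
$$\xi_t=x^*+\mu_t\zeta_t,\qquad h_t=[F\xi_t+\mu_tb^{\gamma_t}(x^*)],\qquad E_t=D(\xi_t,\bar x(t)).\tag{10}$$
Unused actions are strictly inferior, so $h_t$ vanishes on the support of $x^*$ and $\langle h_t,x\rangle\ge\sigma(x)/2$. By (2),
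$$\mu_t-\mu_{t+1}+\|\xi_{t+1}-\xi_t\|\le C\mu/(t+1)\le C\alpha\mu^2 .$$
Lemma 3 with $e=\mu^2$, together with (7), gives
$$D(\xi_t,\bar x(t+1))-E_t\le-\tfrac\alpha4\sigma_t-m_0\alpha\mu\langle c,\bar x_1(t)-x_1^*\rangle^2+C\alpha^2w_t^2+C\alpha\mu^2(w_t+\mu).\tag{11}$$

*Step 2: boundedness.* On the support of $x^*$, let $y^{(k)}_t=\log(\xi_t^{(k)}/\bar x^{(k)}(t))$. Then
$$E_t=\sum_{k\in\operatorname{supp}x^*}\xi_t^{(k)}\big(y_t^{(k)}-1+e^{-y_t^{(k)}}\big)+\sum_{k\notin\operatorname{supp}x^*}\bar x^{(k)}(t).\tag{12}$$
The weights $\xi_t^{(k)}$ are bounded below, so $|y_t|\le C(1+E_t)$. By convexity of $D$ in its first argument,
$$E_{t+1}-D(\xi_t,\bar x(t+1))\le\langle\xi_{t+1}-\xi_t,y_{t+1}\rangle\le C\alpha\mu^2|y_{t+1}| .$$
With (11), this gives $(1-C\alpha\mu^2)E_{t+1}\le E_t+C(\alpha^2+\alpha\mu^2)$. Both $\alpha^2$ and $\alpha\mu^2$ are summable, so $E_t$ is bounded.

The support coordinates of $\bar x(t)$ are therefore bounded below. This has three consequences:

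- The bound (9) holds along the trajectory with a fixed $\lambda>0$.
- By (12), $E_t\le C(w_t^2+\sigma_t+\mu^2)$.
- We have $|y_{t+1}|\le C(w_t+\mu)$, so (11) remains true with $E_{t+1}-E_t$ on the left.

*Step 3: a strict Lyapunov function.* We add an integral corrector, a standard device in Lyapunov theory [20]. Let
$$Q(x)=\int_0^1(1-s)\,\omega(\varphi_sx)\,ds .$$
It is smooth and nonnegative, and it vanishes to second order at $x^*$. Integration by parts gives
$$\langle\nabla Q(x),\Psi(x)\rangle=\int_0^1\omega(\varphi_sx)\,ds-\omega(x).$$
By (5), $\bar x(t+1)-\bar x(t)=\alpha\Psi(\bar x(t))+O(\alpha\mu)$. Both $\Psi$ and $\nabla Q$ are $O(w_t)$ at $\bar x(t)$. Taylor's formula and (9) then give
$$Q(\bar x(t+1))-Q(\bar x(t))\ge\alpha\big(\lambda w_t^2-\omega(\bar x(t))\big)-C\alpha\mu(w_t+\mu).$$

Put $V_t=E_t-m_0\mu_tQ(\bar x(t))$. The change of $\mu_t$ contributes $O(\alpha\mu^2(w_t+\mu))$ to its increment. The terms involving $c$ cancel, and we obtain
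$$V_{t+1}-V_t\le-\tfrac\alpha4\sigma_t+m_0\alpha\mu\sigma_t^2-(m_0\lambda-C\gamma_t)\alpha\mu w_t^2+C\alpha\mu^2(w_t+\mu).$$
Since $\gamma_t,\mu_t\to0$, Young's inequality bounds the right side by $-\kappa\alpha\mu(w_t^2+\sigma_t)+C\alpha\mu^3$. Moreover,
$$\kappa w_t^2-C\mu^2\le V_t\le C(w_t^2+\sigma_t+\mu^2).$$
So $V_t^+=\max(V_t,0)$ satisfies
$$V^+_{t+1}\le(1-\kappa\alpha\mu)V^+_t+C\alpha\mu\cdot\mu^2 .$$
As $\sum_t\alpha\mu=\infty$ and $\mu\to0$, we get $V_t^+\to0$ and hence $w_t\to0$. If $2p-q<1$, then $t\alpha\mu\to\infty$, and Lemma 1 gives $V_t^+=O(\mu^2)$, so $w_t=O(\mu)$. Both conclusions pass to the individual agents by (4). ∎

Combining Theorem 3 with (1) gives a counterpart of [1, Corollary 2] for bilinear costs.

**Corollary 3.** In the setting of Theorem 3, let $\alpha_t=(t+1)^{-1/2-\epsilon}$ and $\gamma_t=(t+1)^{-3\epsilon}$, with $0<\epsilon<\frac16$. Then every agent converges to its equilibrium strategy at rate $O(t^{-1/2+2\epsilon})$ and has regret $O(T^{1/2+2\epsilon})$.

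**Remark 4.** Rescaling $c$ does not affect the validity of (9), so the private costs may be arbitrarily small. If $x^*$ is not pure, (4) shows that the teammates disagree at order exactly $\mu_t$, so the exponent in Theorem 3 is exact. Theorems 1 and 3 also hold from arbitrary fully mixed initial strategies. In their proofs, the uniform start enters only through the initial bounds in Lemma 2, which hold for any such start with constants depending on $a$.

## VI. EXAMPLES

If all teammates have the same cost, Algorithm 1 coincides with centralized MW, so some heterogeneity is necessary. The next result shows that condition (2) and the threshold $\gamma_\infty/2$ are also sharp.

**Theorem 4.** Let Assumptions 1–2 hold.

(i) Suppose $2p-q>1$ and the NE is unique, fully mixed and not uniform. For any deviations and all sufficiently small $a$, the iterates do not converge to the NE.

(ii) Let $p=\frac12$, $q=0$ and $0<m<\gamma_0/2$. There is a $2\times2$ game with private costs whose drift $b^{\gamma_0}$ has modulus $m$, and whose iterates do not converge to a NE for all sufficiently small $a$.

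*Proof.* (i) Here $\langle Fx,x^*-x\rangle=0$ for all $x\in\mathcal X$. By Jensen's inequality and (5),
$$D(x^*,\bar x(t+1))-D(x^*,\bar x(t))\ge\alpha\langle G_t,x^*-\bar x(t)\rangle\ge-C\alpha\mu .$$
Since $\sum_t\alpha\mu=O(a^2)$ and $D(x^*,\bar x(0))>0$, the divergence stays bounded away from zero for small $a$.

(ii) Take $n_l=2$, $W_l=J_l$, $P_l=I$ and $c_{l,1}=-c_{l,2}=s(1,-1)^\top$, where $(2-\gamma_0)s^2=m$. By Lemma 4, the drift satisfies $\langle b(x)-b(x'),x-x'\rangle=m\|x-x'\|^2$.

For the matrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and uniform $x$, we have $\mathrm{Var}_x(Fw)=\|w\|^2$ for all $w$ with zero block sums. Obtain $A$ by slightly decreasing the top-left entry. Its NE $x^*$ is unique and close to uniform, and $D_0:=D(x^*,\bar x(0))$ is small and positive. By continuity,
$$\mathrm{Var}_x(Fw)\ge\frac{2m}{\gamma_0}\|w\|^2\qquad\text{on }\mathcal B=\{x:D(x^*,x)\le D_0\}.$$

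Define $\xi_t$ by (10), which is fully mixed for all $t$ when $a$ is small. At $x=\bar x(t)$ we have $G_t\equiv F(x-\xi_t)+\mu(b(x)-b(\xi_t))+O(\varepsilon_t)$. If $x\in\mathcal B$, expanding (13) below to second order gives
$$D(\xi_t,\bar x(t+1))-D(\xi_t,x)=\frac{\alpha^2}2\Big(\mathrm{Var}_x(F(x-\xi_t))-\frac{2m}{\gamma_0}\|x-\xi_t\|^2\Big)+O(\alpha\varepsilon_t)\ge-C\alpha\varepsilon_t .$$
The quantities $\sum_t\alpha\varepsilon_t$, $\sum_t\|\xi_{t+1}-\xi_t\|$ and $\sup_t\|\xi_t-x^*\|$ are all $O(a)$. The set $\mathcal B$ is compact and fully mixed. So $D(x^*,\bar x(t))$ falls by at most $O(a)$ during any stay in $\mathcal B$. Each stay begins at a value of at least $D_0-O(a)$. Hence $D(x^*,\bar x(t))\ge D_0/2$ for all $t$ when $a$ is small. ∎

**Remark 5.** A fixed network with square-summable step-sizes has $q=0$ and $p>\frac12$. It satisfies the standing assumptions of [1] and falls under part (i).

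## VII. CONCLUSION

We showed that distributed MW can converge in zero-sum games in which centralized MW does not. Different costs within a team, combined with slow arithmetic averaging, produce a vanishing monotone perturbation of the game. A perturbation of full rank gives convergence in every game, and one of rank one gives global convergence in almost every game. The analysis assumes fixed topologies and balanced observation of the opponents. Arbitrarily switching graphs, and two-agent teams in the exceptional games $\mathcal P_c(A)=0$, remain open.

## APPENDIX

*Proof of Lemma 1.* The ratio $y_t=u_t/f_t$ satisfies $y_{t+1}\le(1+\frac C{t+1})((1-s_t)y_t+Cs_t)$. For large $t$, this is at most $(1-s_t/2)y_t+2Cs_t\le\max(y_t,4C)$. ∎

*Proof of Lemma 2.* Fix $l$ and omit it, using primes for the other subnetwork. Write $x=\bar x_l(t)$ and $g_i=A_{l,i}u_{3-l,i}(t)$, and let "avg" denote the average over $i$. Define relative errors by $x_{l,i}=x\odot(\mathbf 1+r_i)$, and put $\tilde r=W(t)r$. Then $v_i=x\odot(\mathbf 1+\tilde r_i)$, and
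$$\operatorname{avg}r_i=\operatorname{avg}\tilde r_i=0,\qquad\langle x,\tilde r_i\rangle=0,\qquad0<\mathbf 1+\tilde r_i\le n\mathbf 1 .$$
With $Y_i=e^{-\alpha g_i}/\langle v_i,e^{-\alpha g_i}\rangle$, the update reads
$$\frac{x^+}{x}=\operatorname{avg}(\mathbf 1+\tilde r_i)\odot Y_i,\qquad\mathbf 1+r_i^+=\frac{(\mathbf 1+\tilde r_i)\odot Y_i}{x^+/x}.$$
Each entry of $x^+/x$ is a convex combination of entries of the $Y_i$, so it equals $e^{O(\alpha)}$. Hence $r^+=W(t)r+O(\alpha)$. On families with zero average, $W(t)$ contracts by the factor $1-(1-\rho)\gamma_t$. Lemma 1 gives $r=O(\mu)$, and likewise $r'=O(\mu)$. No lower bound on $x$ has been used.

Put $\bar g=\Pi_xA_lx'$. Then $\Pi_xg_i=\bar g+d_i+O(\mu)$. Also,
$$Y_i=\mathbf 1-\alpha\Pi_{v_i}g_i+\tfrac{\alpha^2}2\Pi_{v_i}\big((\Pi_{v_i}g_i)^2\big)+O(\alpha^3),\qquad\Pi_{v_i}g_i=\Pi_xg_i-\langle x,\tilde r_i\odot\Pi_xg_i\rangle\mathbf 1 .$$
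Since $\alpha\le\mu$, it follows that $r^+=W(t)r-\alpha d+O(\alpha\mu)$.

Let $\eta_t=r(t)+\mu_tNd(\bar x(t))$, which has zero average. We have $\mu W(t)Nd=\mu Nd-\alpha d$ and $\bar x(t+1)-\bar x(t)=O(\alpha)$. Therefore
$$\eta_{t+1}=W(t)\eta_t+O\big(\alpha\mu+\tfrac\mu{t+1}\big)=W(t)\eta_t+O(\gamma_t\varepsilon_t).$$
As $\eta_0=O(\varepsilon_0)$, Lemma 1 gives $\eta_t=O(\varepsilon_t)$. This is (4). Consequently,
$$\tilde r_i=-\mu(Nd)_i+\alpha d_i+O(\varepsilon),\qquad g_i=A_{l,i}x'-\mu A_{l,i}\big(x'\odot(PN'd')_i\big)+O(\varepsilon).$$

Substituting the expansion of $Y_i$ into $x^+/x$ gives
$$\frac{x^+}x=\mathbf 1-\alpha\Pi_x\operatorname{avg}\big(g_i+\tilde r_i\odot d_i-\tfrac\alpha2d_i^2\big)+\tfrac{\alpha^2}2\Pi_x(\bar g^2)+O(\alpha\mu^2).$$
The column sums of $P$ are equal, so $\operatorname{avg}(PN'd')_i=0$. After averaging, we may thus replace $A_{l,i}$ by $\Delta_{l,i}$ in the second term of $g_i$. By (3) and $\alpha=\gamma_t\mu$, the average in the last display equals $G^\circ+O(\varepsilon)$, where $G^\circ=A_lx'+\mu b_l^{\gamma_t}(\bar x)$. On the other hand,
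$$\frac{\mathrm{MW}(x,\alpha G^\circ)}x=\mathbf 1-\alpha\Pi_xG^\circ+\tfrac{\alpha^2}2\Pi_x(\bar g^2)+O(\alpha^2\mu).$$
The two ratios are bounded below and differ by $O(\alpha\varepsilon)$, so their logarithms differ by $O(\alpha\varepsilon)$. This proves (5). ∎

*Proof of Lemma 3.* By the definition of MW,
$$D(\xi,x^+)-D(\xi,x)=\alpha\langle G,\xi-x\rangle+\sum_l\log\langle x_l,e^{-\alpha\Pi_{x_l}G_l}\rangle .\tag{13}$$
Since $e^{-u}\le1-u+\frac{u^2}2e^{|u|}$, the last sum is at most $\frac{\alpha^2}2(1+C\alpha)\mathrm{Var}_x(G)$.

Write $G\equiv h+g$, where $g=F(x-\xi)+\mu(b(x)-b(\xi))+O(e)$. Skew-symmetry of $F$ gives
$$\langle G,\xi-x\rangle=\langle h,\xi\rangle-\langle h,x\rangle-\mu\langle b(x)-b(\xi),x-\xi\rangle+O(e\delta).$$
Both $h$ and $g$ are bounded and $h\ge0$. So the variance of $h$ and its covariance with $g$ are $O(\langle h,x\rangle)$. The entries of $A$ lie in $[-1,1]$, so
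$$\mathrm{Var}_x(g)\le\|g_1\|_\infty^2+\|g_2\|_\infty^2\le\big((1+C\mu)\delta+Ce\big)^2.$$
For small $\mu$ we have $C\alpha^2\langle h,x\rangle\le\frac\alpha2\langle h,x\rangle$. Combining these bounds gives (6). ∎

*Proof of Lemma 4.* The last term of (3) vanishes, because $\langle x_{3-l},d_{3-l,j}\rangle=0$. Substituting $d_{l,i}=c_{l,i}-\langle x_l,c_{l,i}\rangle\mathbf 1$ gives
$$b_l^\gamma=-\operatorname{diag}S_l+2S_lx_l-(x_l^\top S_lx_l)\mathbf 1\equiv\nabla\Phi_l^\gamma .$$
Let $z\in\mathbb R^{n_l}$ have zero sum, and put $r=N_lz$. Then $z=r-W_lr$, so
$$2\langle z,K_lz\rangle=|r|^2-|W_lr|^2+(1-\gamma)|z|^2\ge\Big(\frac{1-\rho}{1+\rho}+1-\gamma\Big)|z|^2 .\tag{14}$$
Here we used $|W_lr|\le\rho|r|$ and $|z|\le(1+\rho)|r|$. Taking $z_i=\langle c_{l,i},x_l-x_l'\rangle$ gives (7). ∎

## REFERENCES

[1] S. Huang, J. Lei, Y. Hong, U. V. Shanbhag, and J. Chen, "No-regret distributed learning in subnetwork zero-sum games," arXiv:2108.02144, 2021.

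[2] B. Gharesifard and J. Cortés, "Distributed convergence to Nash equilibria in two-network zero-sum games," *Automatica*, 2013.

[3] Y. Lou, Y. Hong, L. Xie, G. Shi, and K. H. Johansson, "Nash equilibrium computation in subnetwork zero-sum games with switching communications," *IEEE Trans. Autom. Control*, 2016.

[4] S. Huang, J. Lei, and Y. Hong, "No-regret learning in network stochastic zero-sum games," arXiv:2205.14662, 2022.

[5] J. P. Bailey and G. Piliouras, "Multiplicative weights update in zero-sum games," *ACM EC*, 2018.

[6] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," *SODA*, 2018.

[7] C. Daskalakis and I. Panageas, "Last-iterate convergence: Zero-sum games and constrained min-max optimization," *ITCS*, 2019.

[8] J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis, and A. Wibisono, "When and why is optimistic multiplicative weights slow? The geometry of energy dissipation," arXiv:2605.13242, 2026.

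[9] K. Abe, K. Ariu, M. Sakamoto, K. Toyoshima, and A. Iwasaki, "Last-iterate convergence with full and noisy feedback in two-player zero-sum games," *AISTATS*, 2023.

[10] Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng, "From average-iterate to last-iterate convergence in games: A reduction and its applications," arXiv:2506.03464, 2025.

[11] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, "On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games," arXiv:2503.02825, 2025.

[12] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," arXiv:2305.17275, 2023.

[13] S. J. Schreiber and T. P. Killingback, "Spatial heterogeneity promotes coexistence of rock–paper–scissors metacommunities," *Theor. Popul. Biol.*, vol. 86, 2013.

[14] T. Zhu, F. He, K. Chen, M. Song, and D. Tao, "Decentralized SGD and average-direction SAM are asymptotically equivalent," *ICML*, 2023.

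[15] S. Kar, J. M. F. Moura, and K. Ramanan, "Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication," *IEEE Trans. Inf. Theory*, 2012.

[16] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[17] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM J. Control Optim.*, 1979.

[18] H. F. Bohnenblust, S. Karlin, and L. S. Shapley, "Solutions of discrete, two-person games," in *Contributions to the Theory of Games I*. Princeton Univ. Press, 1950.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*. Springer, 2009.
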